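\documentclass[aps,pra,onecolumn,10pt]{revtex4-2}
\usepackage{amssymb,amsmath}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Limits on the Decoding Capacity of a Linear Optical Quantum Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much of the dense coding capacity of a noiseless optical channel can be read out with beam splitters, phase shifters, lasers and photon counters, allowing feed-forward and joint detection of all modes. Suppose that the parties share $N$ photons, counting any nonclassical ancillas of the receiver, and that each party has a number of modes proportional to $N$. We prove that for large $N$ every such receiver falls short of the encoding capacity of Smith, Uskov and Kaplan by at least $cN$ bits, whatever the encoder. The constant $c$ is positive at every photon density and for every division of the modes. We also show that if the receiver holds at most $\kappa$ photons per transmitted photon, apart from laser light, then entanglement adds at most $(1+\kappa)\log_2(1+\kappa)-\kappa\log_2\kappa$ bits per transmitted photon. In the limit of weak signals, and with an unrestricted encoder, fixed interferometers and photon counters attain this bound.
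\end{abstract}

\maketitle

\section{Introduction}

In superdense coding, entanglement shared in advance doubles the classical information that a quantum system can carry~\cite{BW}. To collect this gain the receiver must measure in an entangled basis, and a perfect Bell measurement cannot be built from linear optics and photon counters~\cite{VY,LCS}. This fact does not settle the question of capacity. Ancilla photons can make failures rare~\cite{KLM,Grice}, a code can tolerate rare failures, and a receiver may interfere all the modes of a long code word at once.

Smith, Uskov and Kaplan~\cite{SUK} studied the sender's half of the problem. Alice holds $M_A$ modes and Bob holds $M_B$ modes of an $N$-photon state. Alice applies an interferometer to her modes and sends them to Bob. They bounded the dimension spanned by her signals by
\begin{equation}
d_S=\sum_{n=0}^{N}g(n,M_A)\min\{g(n,M_A),\,g(N-n,M_B)\},\qquad g(n,m)=\binom{n+m-1}{n},
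\label{dS}
\end{equation}
and found numerically that linear optical encoding attains the Holevo quantity $\log d_S$. This holds in general by Schur's lemma, because Alice's photon-number sectors carry inequivalent irreducible representations of $U(M_A)$; see Refs.~\cite{Chiribella,Korzekwa}. Linear optics therefore costs the sender nothing. The rate $\log d_S$ assumes an unrestricted measurement, however, and Ref.~\cite{SUK} identifies decoding as the main remaining obstacle. Here we bound what linear optics can do at the receiver.

We place no restriction on Alice. A \emph{code} is any family of states $\rho_1,\dots,\rho_K$ of the $M_A+M_B$ modes with a common reduced state $\rho_B$ on Bob's modes. Every encoder produces such a family. Conversely, Alice can produce any such family by applying quantum channels to a purification of $\rho_B$.

Bob uses a \emph{linear receiver}. At each step he adds ancilla modes in coherent states of any energy, applies a passive interferometer to all unmeasured modes, and counts the photons in one mode. Each step may depend on all earlier counts, and every sequence of counts ends after finitely many steps. Discarding a mode is a coarse-graining of counting it, so we assume that all modes are eventually counted. Nonclassical ancillas, such as those of the KLM scheme~\cite{KLM}, are allowed as part of Bob's share, where their photons and modes are included in the totals.

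Let $Y=(Y_1,Y_2,\dots)$ be the record of counts. For a coherent input $\ket{\alpha}$, the field at the $j$th counter is coherent, with amplitude $\ell_j(\alpha)=b_j^\dagger\alpha+\beta_j$. The vector $b_j$ and the laser amplitude $\beta_j$ depend on $Y_1,\dots,Y_{j-1}$. The measurement operators are $E_Y=\ket{e_Y}\bra{e_Y}$, where
\begin{equation}
\av{e_Y|\alpha}=\prod_j e^{-|\ell_j|^2/2}\frac{\ell_j^{Y_j}}{\sqrt{Y_j!}},\qquad \sum_j b_jb_j^\dagger=I,\qquad \sum_j\beta_jb_j=0 .
\label{model}
\end{equation}
The last two identities express conservation of energy, and they hold along every record.

Our figure of merit is
\begin{equation}
\Omega=\sum_Y\max_x\,\tr(\rho_xE_Y).
\end{equation}
The probability of decoding a uniformly random message correctly is at most $\Omega/K$. For any message distribution the mutual information is at most $\ln\Omega$, as one sees by comparing each output distribution with $\max_x\tr(\rho_xE_Y)/\Omega$. Classical post-processing cannot increase $\Omega$, and for finitely many outcomes $\Omega$ is continuous in the outcome probabilities. Our bounds therefore also cover limits of linear receivers, including homodyne detection and continuous feedback.

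Rates are in nats unless bits are specified. We write
\begin{equation}
h(x)=(1+x)\ln(1+x)-x\ln x,\qquad G(n,m)=e^{m\,h(n/m)} .
\end{equation}
The capacity without entanglement is $h(\bar n)$ per mode at $\bar n$ photons per mode~\cite{YO}. If $\Pi$ projects onto at most $n$ photons in $m$ modes, and $\tau$ is the thermal state with $n/m$ photons per mode, then
\begin{equation}
\Pi\le G(n,m)\,\tau,\qquad \tr\Pi\le G(n,m).
\label{dom}
\end{equation}
We will also use the fidelity $\mathcal F(A,B)=\|\sqrt A\sqrt B\|_1^2$ of positive operators, which cannot decrease under a partial trace or a measurement~\cite{Wilde}.

Our main result is Theorem 2 in Sec.~\ref{asym}. If a code has at most $N$ photons in total, and $M_A/N$ and $M_B/N$ tend to positive constants, then $\Omega\le e^{-cN}d_S$ for large $N$, with $c>0$ depending only on those constants. Its proof rests on an inequality for thermal light, derived in Sec.~\ref{leak}. We begin in Sec.~\ref{upper} with a simpler bound that is strong at low photon density. In Sec.~\ref{protocol} we show that an unrestricted encoder attains it in the limit of weak signals.

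\section{An Upper Bound on Decoding Capacity}
\label{upper}

We first compare a linear receiver with one that never interferes Alice's light with Bob's. Fix $0<p<1$ and take two copies of the receiver. The first receives Alice's modes, vacuum in place of Bob's, and laser amplitudes scaled by $\sqrt p$. The second receives Bob's modes, vacuum in place of Alice's, and laser amplitudes scaled by $\sqrt{1-p}$. If their $j$th counts are $r_j$ and $Y_j-r_j$, both proceed as the original receiver would after the count $Y_j$. Together they form a complete measurement whose vectors $\ket{e_{Y,r}}$ are products between Alice's and Bob's modes.

Let $\hat n_A$ and $\hat n_B$ be the two photon number operators. The product vectors $\ket{\phi_{Y,r}}=p^{-\hat n_A/2}(1-p)^{-\hat n_B/2}\ket{e_{Y,r}}$ then satisfy
\begin{equation}
\sum_{Y,r}\ket{\phi_{Y,r}}\bra{\phi_{Y,r}}=p^{-\hat n_A}(1-p)^{-\hat n_B}
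\label{complete}
\end{equation}
between states of bounded photon number. Split $b_j$ and $\alpha$ into their $A$ and $B$ parts, and put
\begin{equation}
\ell_j^A=\frac{b_{j,A}^\dagger\alpha_A}{\sqrt p}+\sqrt p\,\beta_j,\qquad
\ell_j^B=\frac{b_{j,B}^\dagger\alpha_B}{\sqrt{1-p}}+\sqrt{1-p}\,\beta_j .
\end{equation}
With $\mathcal E=\sum_j|\beta_j|^2$, Eq.~(\ref{model}) gives
\begin{equation}
\av{e_Y|\alpha}=e^{-(|\alpha|^2+\mathcal E)/2}\prod_j\frac{\ell_j^{Y_j}}{\sqrt{Y_j!}},\qquad
\av{\phi_{Y,r}|\alpha}=e^{-(|\alpha|^2+\mathcal E)/2}\prod_j\frac{(\ell_j^A)^{r_j}(\ell_j^B)^{Y_j-r_j}}{\sqrt{r_j!\,(Y_j-r_j)!}} .
\end{equation}
Since $\ell_j=\sqrt p\,\ell_j^A+\sqrt{1-p}\,\ell_j^B$, the binomial theorem yields $\ket{e_Y}=\sum_r\sqrt{\pi_r}\ket{\phi_{Y,r}}$, where the numbers $\pi_r=\prod_j\binom{Y_j}{r_j}p^{r_j}(1-p)^{Y_j-r_j}$ sum to one. By the Cauchy--Schwarz inequality,
\begin{equation}
E_Y\le\sum_r\ket{\phi_{Y,r}}\bra{\phi_{Y,r}} .
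\label{sep}
\end{equation}

Suppose that the code has at most $n$ photons in Alice's modes and at most $k$ in Bob's, and let $\Pi$ be the projector for Alice's cutoff. For a product vector $\phi=\phi^A\otimes\phi^B$,
\begin{equation}
\av{\phi|\rho_x|\phi}\le\|\Pi\phi^A\|^2\av{\phi^B|\rho_B|\phi^B}=\av{\phi|\Pi\otimes\rho_B|\phi},
\end{equation}
and the right side does not depend on $x$. Equations~(\ref{complete}) and (\ref{sep}) therefore give
\begin{equation}
\Omega\le(\tr\Pi)\,p^{-n}(1-p)^{-k}.
\label{pbound}
\end{equation}
We choose $p=n/(n+k)$, taking a limit if $n$ or $k$ is zero, and apply Eq.~(\ref{dom}).

Now suppose only that the total photon number is at most $N$. Let $\Pi_k$ project onto exactly $k$ photons in Bob's modes. Then $\rho_x\le(N+1)\sum_k\Pi_k\rho_x\Pi_k$. For each $k$, the operators $\Pi_k\rho_x\Pi_k$ have a common trace and a common reduced operator on Bob's modes. Hence
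\begin{equation}
\Omega\le(N+1)\max_k\Omega_k,
\label{sector}
\end{equation}
where $\Omega_k$ refers to a code with exactly $k$ photons at Bob and at most $n=N-k$ at Alice. For $0<\zeta<1$ we have $\tr\Pi\le\zeta^{-n}(1-\zeta)^{-M_A}$. At $p=n/N$, the inequality of arithmetic and geometric means gives $(\zeta p)^{-n}(1-p)^{-k}\le(1+1/\zeta)^N$. We have proved the following.

\medskip\noindent\textbf{Theorem 1.} \emph{Consider any linear receiver and any $M_B$. If a code has at most $n$ photons in Alice's modes and at most $k$ in Bob's, then}
\begin{equation}
\ln\Omega\le M_A\,h(n/M_A)+n\,h(k/n).
\label{thm1a}
\end{equation}
\emph{If it has at most $N$ photons in total, then}
\begin{equation}
\Omega\le(N+1)\min_{0<\zeta<1}\,(1-\zeta)^{-M_A}(1+1/\zeta)^N .
\label{thm1b}
\end{equation}

The first term in Eq.~(\ref{thm1a}) is the unassisted capacity, so the second bounds the gain from entanglement. Taking $\zeta=N/(N+M_A)$ in Eq.~(\ref{thm1b}) gives
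\begin{equation}
\ln\Omega\le M_A\,h(N/M_A)+N^2/M_A+\ln(N+1).
\end{equation}
At low density, then, sharing the $N$ photons is barely better than giving all of them to Alice. As a second example take $M_A=M_B=N$, the resources of $N/2$ dual-rail Bell pairs. For large $N$ the encoding capacity is $\log_2(27/4)\approx2.755$ bits per photon. A linear receiver obtains at most $\log_2(3+2\sqrt2)\approx2.543$.

\section{Information Leaked by a Linear Receiver}
\label{leak}

At high density Theorem 1 is weaker than the bound $d_S$, and a different obstruction is needed. To read an optimal code, Bob must in effect project onto maximally entangled states, learning almost nothing about one half by itself. We show that a linear receiver cannot do this with thermal light.

Divide the input into $m$ \emph{probe} modes and any finite number of other modes. Let $\tau$ be the thermal state of the probe with $\bar n>0$ photons per mode, and let $\tau'$ be a product of thermal states on the other modes. Let $\Lambda$ be the diagonal matrix of all the mean photon numbers, and choose $L$ so that
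\begin{equation}
\Lambda\le L\,I,\qquad\tr\Lambda\le Lm .
\label{budget}
\end{equation}
The measurement induced on the probe is $\tilde E_Y=\tr_{\rm other}[(I\otimes\tau')E_Y]$. We will bound
\begin{equation}
\mathcal S=\sum_Y\Big(\tr\sqrt{\tau\tilde E_Y\tau}\Big)^2,
\label{Sdef}
\end{equation}
which would equal one if the record revealed nothing about the probe. Throughout this section,
\begin{equation}
\theta=\frac{\bar n}{1+\bar n},\qquad\epsilon=\theta\,e^{-8-2240L},\qquad\delta=\delta(\bar n,L)=\epsilon^3,\qquad\eta=140\,\delta .
\label{consts}
\end{equation}

The difficulty comes from feed-forward. Earlier counts correlate the probe with the other modes, and Bob might use these correlations to cancel the probe's influence on later counts. Roughly speaking, without leaking information he can enlarge such a correlation only by a constant factor, in one direction, per input photon detected. We keep this account with a determinant.

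\emph{Reduction to coherent inputs.} Write $\alpha=\Lambda^{1/2}z$ and $z=(y,y')$, where $y\in\mathbb C^m$ belongs to the probe. Let $\gamma$ denote the standard complex Gaussian density in any dimension. We absorb $\Lambda^{1/2}$ into $b_j$, so that in the rest of this section
\begin{equation}
\ell_j=\ell_j^0+\beta_j,\qquad\ell_j^0=b_j^\dagger z,\qquad\sum_jb_jb_j^\dagger=\Lambda .
\end{equation}
Let $P(Y|y)$ be the probability of $Y$ on the coherent input, averaged over $y'$ with density $\gamma$. It equals $\av{\sqrt{\bar n}\,y|\tilde E_Y|\sqrt{\bar n}\,y}$.

Each term of $\mathcal S$ is the fidelity of $\tau$ with $\sqrt\tau\tilde E_Y\sqrt\tau$. Apply a heterodyne measurement to both operators. For a coherent state $\ket w$ we have $\sqrt\tau\ket w=\av{w|\tau|w}^{1/2}\ket{\sqrt\theta\,w}$, and the heterodyne outcome on $\tau$ has variance $1+\bar n$ per mode. Hence
\begin{equation}
\mathcal S\le\sum_Y\Big(\int\gamma(y)\sqrt{P(Y|y)}\,dy\Big)^2 .
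\end{equation}

Let $P_1(Y|y)$ be the contribution to $P(Y|y)$ from $z^\dagger\Lambda z\le4Lm$. By Markov's inequality and Eq.~(\ref{budget}), the complementary event has probability at most $e^{-2m}\det(I-\Lambda/2L)^{-1}\le e^{-m}$. The Minkowski and Cauchy--Schwarz inequalities now give
\begin{equation}
\sqrt{\mathcal S}\le\sqrt{\mathcal S_1}+e^{-m/2},\qquad\mathcal S_1=\sum_Y\int\frac{\gamma(y)^2}{q_Y(y)}P_1(Y|y)\,dy,
\label{S1}
\end{equation}
for any positive probability densities $q_Y$. We may also choose $q_Y$ at random and average $\mathcal S_1$ over the choice. The task is to find good densities.

\emph{Two inequalities for holomorphic weights.} Let $\av{\cdot}$ be the average under a probability density proportional to $|\Phi(z)|^2e^{-z^\dagger Qz}$. Here $Q>0$, and $\Phi$ is a nonzero holomorphic polynomial times the exponential of a complex linear form. For affine functions $f,f'$ with linear parts $c^\dagger z$ and $c'^\dagger z$, put $[f,f']=c^\dagger Q^{-1}c'$. We claim first that
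\begin{equation}
(f,f')\mapsto\av{f\,\overline{f'}}-[f,f']\quad\text{is a positive semidefinite form.}
\label{psd}
\end{equation}
Second, let $F$ and $\ell$ be affine, with $v=[F,F]>0$. For $u>0$, $s=(e^{uv}-1)/v$, $0\le a<1$ and real $p$, we claim that
\begin{equation}
e^{uv+a}\av{|\ell|^2e^{-s|F|^2}}\le\frac{\av{|\ell-pF|^2}}{1-a}+\frac{p^2}{u} .
\label{holo}
\end{equation}

To prove both, make an affine change of variables so that $Q=I$ and $F=\sqrt v\,z_1$. This preserves the form of $\Phi$. As in the Bargmann representation~\cite{Bargmann}, expand
\begin{equation}
\Phi=\sum_n\Phi_n\frac{z_1^n}{\sqrt{n!}},\qquad\ell\Phi=\sum_n\Psi_n\frac{z_1^n}{\sqrt{n!}} .
\end{equation}
The coefficients are functions of the other variables. We use their Gaussian $L^2$ norms, normalized so that $\sum_n\|\Phi_n\|^2=1$. Then $\av{|F|^2}=v\sum_n(n+1)\|\Phi_n\|^2\ge v$. This proves Eq.~(\ref{psd}), the case of a constant function being trivial.

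Since $1+sv=e^{uv}$, the left side of Eq.~(\ref{holo}) is
\begin{equation}
\sum_ne^{a-uvn}\|\Psi_n\|^2\le\sum_n\frac{\|\Psi_n\|^2}{1-a+uvn} .
\end{equation}
The $n$th coefficient of $(\ell-pF)\Phi$ is $\Xi_n=\Psi_n-p\sqrt{vn}\,\Phi_{n-1}$, with $\Phi_{-1}=0$. By Cauchy--Schwarz,
\begin{equation}
\frac{\|\Psi_n\|^2}{1-a+uvn}\le\frac{\|\Xi_n\|^2}{1-a}+\frac{p^2}{u}\|\Phi_{n-1}\|^2 .
\end{equation}
Summing over $n$ proves Eq.~(\ref{holo}).

\emph{A potential that follows the record.} Assign the time interval $[j-1,j)$ to the $j$th counter, and give its $Y_j$ clicks independent uniform times in that interval. Write $\ell_t=\ell_j$ there, and likewise for $b_t$ and $\beta_t$. Given $z$, the ordered click times $t_i$ have density $\prod_i|\ell_{t_i}|^2\exp(-\int|\ell_t|^2dt)$.

Along each timed record we will evolve a complex Gaussian density $q_t(y)$, with mean $y_0$ and covariance $R\ge I$, starting from $q_0=\gamma$. Its final value is our random choice of $q_Y$. Define
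\begin{equation}
w_t(z)=\gamma(z)\frac{\gamma(y)}{q_t(y)}\prod_{t_i\le t}|\ell_{t_i}|^2\,\exp\Big[-\int_0^t\big(|\ell_{t'}|^2+\eta|\ell_{t'}^0|^2\big)dt'\Big].
\end{equation}
This weight has the form $|\Phi|^2e^{-z^\dagger Qz}$, with
\begin{equation}
Q=I+(1+\eta)\int_0^tb_{t'}b_{t'}^\dagger\,dt'+\big[(I-R^{-1})\oplus0\big]\ \ge\ I .
\label{Q}
\end{equation}
Let $\Sigma$ be the probe block of $Q^{-1}$, so that $0<\Sigma\le I$. The potential is
\begin{equation}
V_t=\det(\Delta/\epsilon)^{\delta/4}\int w_t(z)\,dz,\qquad\Delta=R-\Sigma+\epsilon I\ \ge\ \epsilon I .
\end{equation}
Initially $V_0=1$. Let $\dot V$ be its derivative in the absence of a click, and let $V^+$ be its value after a click at the present time. We will choose the evolution of $q_t$ so that
\begin{equation}
\dot V+V^+\le0 .
\label{super}
\end{equation}
This is trivial if $w_t$ vanishes identically. Otherwise, let $\av{\cdot}$ denote the normalized average under $w_t$. We drop the time subscripts.

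Let $\nu$ be the probe part of $Q^{-1}b$, and put $\sigma=\nu^\dagger\Delta^{-1}\nu$. At an instant with $\sigma=0$ we make no change to $q$. Then $V^+/V=\av{|\ell|^2}$ and $\dot V/V\le-\av{|\ell|^2}$, so Eq.~(\ref{super}) holds. For $\sigma>0$ define
\begin{equation}
\xi=\frac{\Delta^{-1}\nu}{\sqrt\sigma},\qquad f=\xi^\dagger(y-y_0),\qquad p=\delta\sqrt\sigma,\qquad v=\xi^\dagger\Sigma\xi,\qquad v'=\xi^\dagger R\xi .
\end{equation}
Since $\xi^\dagger\Delta\xi=1$, we have $|\xi|^2\le1/\epsilon$ and
\begin{equation}
[f,f]=v\le1/\epsilon,\qquad v\le v'\le v+1,\qquad[f,\ell^0]=\sqrt\sigma .
\end{equation}
Writing $R=\Delta+(\Sigma-\epsilon I)$, we also obtain
\begin{equation}
|\Delta^{-1/2}R\xi|^2+|\Delta^{-1/2}\Sigma\xi|^2\le(1+1/\epsilon)^2+1/\epsilon^2\le3/\epsilon^2 .
\label{T}
\end{equation}
We abbreviate
\begin{equation}
\lambda=\av{|\ell|^2},\qquad\Gamma=\av{|\ell^0|^2},\qquad J=\av{|f|^2}-v\ge0 .
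\end{equation}
The Cauchy--Schwarz inequality for the form (\ref{psd}) gives
\begin{equation}
\re\av{f\,\overline{\ell^0}}\ge\sqrt\sigma-\sqrt{J\Gamma}.
\label{corr}
\end{equation}

\emph{Between clicks.} We let
\begin{equation}
\partial_t\ln q=\tfrac14\delta\sigma\,(|f|^2-v')-2p\re(\bar\beta f).
\label{drift}
\end{equation}
The right side has mean zero under $q$, so $q$ remains a normalized Gaussian, with $\dot R=\frac14\delta\sigma R\xi\xi^\dagger R$ and $\dot y_0=-p\beta R\xi$. These equations involve $\xi$ only through $\sqrt\sigma R\xi=\nu+(\Sigma-\epsilon I)\Delta^{-1}\nu$. This vector depends smoothly on $R$ and $t$, also at $\sigma=0$, and has norm at most $(1+1/\epsilon)|b|$. The solution therefore exists throughout each counter's interval, and $R$ is nondecreasing.

From Eq.~(\ref{Q}),
\begin{equation}
\dot\Delta=(1+\eta)\nu\nu^\dagger+\tfrac14\delta\sigma\,(R\xi\xi^\dagger R+\Sigma\xi\xi^\dagger\Sigma).
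\end{equation}
Equation~(\ref{T}) then gives $\partial_t\ln\det\Delta\le(1+\eta+\epsilon)\sigma\le2\sigma$. Differentiating $w_t$ and using $v'-v\le1$, we find
\begin{equation}
\dot V/V\le-\lambda+2p\re(\bar\beta\av f)+\tfrac34\delta\sigma-\tfrac14\delta\sigma J-\eta\Gamma .
\label{Vdot}
\end{equation}

\emph{At a click.} The update depends on the strength of the laser light at the counter. Set
\begin{equation}
(u,a)=\begin{cases}(\delta,\ 0)&\text{if }32|\beta|^2\le\sigma,\\[2pt]\big(\delta\sigma/(32|\beta|^2),\ 32\delta\big)&\text{otherwise,}\end{cases}
\qquad f_0=\frac{a\beta}{p}.
\end{equation}
In both cases
\begin{equation}
u\le\delta,\qquad u|\beta|^2\le\frac{\delta\sigma}{32},\qquad u|f_0|^2=a\le32\delta,\qquad\frac{p^2}{u}\le\delta\sigma+a|\beta|^2 .
\label{cases}
\end{equation}
With $F=f+f_0$ and $s=(e^{uv}-1)/v$, we replace $q$ by
\begin{equation}
q^+=\frac{q\,e^{s|F|^2}}{\mathcal N},\qquad\mathcal N=\frac1{1-sv'}\exp\frac{s|f_0|^2}{1-sv'} .
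\end{equation}
To estimate $\mathcal N$, put $\omega=uv'\le2\epsilon^2$. Then $s\le u(1+\omega)$, so $sv'<1$ and $q^+$ is a Gaussian density. Moreover $s/(1-sv')\le u(1+3\omega)$ and $-\ln(1-sv')\le\omega+2\omega^2$. Using $v'\le v+1\le2/\epsilon$ and $\epsilon\le e^{-8}$,
\begin{equation}
\ln\mathcal N\le\omega+2\omega^2+a(1+3\omega)\le uv+a+(1+9\epsilon)u .
\end{equation}
The matrices change to
\begin{equation}
R^+=R+\frac{s}{1-sv'}R\xi\xi^\dagger R,\qquad\Sigma^+=\Sigma-\frac{s}{1+sv}\Sigma\xi\xi^\dagger\Sigma .
\end{equation}
By Eq.~(\ref{T}) and the concavity of $\ln\det$, the quantity $\frac\delta4\ln\det\Delta$ grows by at most $2\epsilon u$. Since $w^+=\mathcal N|\ell|^2e^{-s|F|^2}w$ and $e^{(1+11\epsilon)u}\le1+\frac32u$,
\begin{equation}
V^+/V\le(1+\tfrac32u)X,\qquad X=e^{uv+a}\av{|\ell|^2e^{-s|F|^2}} .
\label{VX}
\end{equation}

We use Eq.~(\ref{holo}) twice. With zero in place of $p$, it gives $X\le\lambda/(1-a)$, and so
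\begin{equation}
\tfrac32uX\le2u\lambda\le4u(|\beta|^2+\Gamma)\le\tfrac18\delta\sigma+4\delta\Gamma .
\label{first}
\end{equation}
With $p=\delta\sqrt\sigma$ we have $\ell-pF=(1-a)\beta+\ell^0-pf$. Equations~(\ref{holo}) and (\ref{cases}) give
\begin{align}
X-\lambda+2p\re(\bar\beta\av f)&\le\delta\sigma+\frac{\av{|\ell^0-pf|^2}}{1-a}-\Gamma\nonumber\\
&\le\delta\sigma-2p\re\av{f\,\overline{\ell^0}}+4a\Gamma+2p^2(v+J).
\label{second}
\end{align}
The terms in $|\beta|^2$ have cancelled, which is why the laser energy does not enter the result. By Eq.~(\ref{corr}) and $v\le1/\epsilon$,
\begin{equation}
-2p\re\av{f\,\overline{\ell^0}}\le-2\delta\sigma+\tfrac18\delta\sigma J+8\delta\Gamma,\qquad2p^2(v+J)\le\tfrac18\delta\sigma(1+J).
\label{third}
\end{equation}
Collecting Eqs.~(\ref{VX})--(\ref{third}), with $4a\le128\delta$,
\begin{equation}
V^+/V\le\lambda-2p\re(\bar\beta\av f)-\tfrac34\delta\sigma+\tfrac14\delta\sigma J+140\,\delta\Gamma .
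\end{equation}
The right side is the negative of the right side of Eq.~(\ref{Vdot}). This proves Eq.~(\ref{super}).

\emph{Summing over records.} Take any history up to a time $t_0$, and continue it without further clicks until the receiver stops, at time $T$. Integrating Eq.~(\ref{super}) gives $V_{t_0}\ge V_T+\int_{t_0}^TV_t^+dt$. Start from the empty history, apply the same inequality to each $V_t^+$, and iterate, dropping the nonnegative remainder. It follows that the final value of $V$, integrated over all timed records, is at most $V_0=1$.

At the end of every record $Q\ge I+\Lambda$. Therefore $\Sigma\le I/(1+\bar n)$ and $\Delta\ge\theta I$, so
\begin{equation}
\det(\Delta/\epsilon)^{\delta/4}\ge(\theta/\epsilon)^{\delta m/4}=e^{(2+560L)\delta m}.
\end{equation}
On the region defining $P_1$ we have $\eta\int|\ell_t^0|^2dt=\eta z^\dagger\Lambda z\le560L\delta m$. The integral of the final $V$ is thus at least $e^{2\delta m}\mathcal S_1$, with $\mathcal S_1$ averaged over the click times. Hence $\mathcal S_1\le e^{-2\delta m}$, and Eq.~(\ref{S1}) gives the result of this section.

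\medskip\noindent\textbf{Lemma.} \emph{For every linear receiver, and thermal states $\tau,\tau'$ as above satisfying Eq.~(\ref{budget}),}
\begin{equation}
\sum_Y\Big(\tr\sqrt{\tau\tilde E_Y\tau}\Big)^2\le4\,e^{-2m\,\delta(\bar n,L)} .
\label{lemma}
\end{equation}

\section{Asymptotic Behavior of the Decoding Capacity}
\label{asym}

We return to arbitrary codes with at most $N$ photons, in the thermodynamic limit $M_A/N\to\mu_A$, $M_B/N\to\mu_B$. Fix $L>1/\min(\mu_A,\mu_B)$. By Eq.~(\ref{sector}), it suffices to treat a code with exactly $k$ photons at Bob and at most $n=N-k$ at Alice. Write $G_A=G(n,M_A)$ and $G_B=G(k,M_B)$, and let $\Pi$ be the projector for Alice's cutoff. Define
\begin{equation}
W_Y=\Pi_k\,\tr_A[(\Pi\otimes I)E_Y]\,\Pi_k .
\end{equation}
This is Bob's reduced operator for the vector $(\Pi\otimes\Pi_k)\ket{e_Y}$. By monotonicity of the fidelity and Eq.~(\ref{dom}),
\begin{equation}
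\tr(\rho_xE_Y)\le\mathcal F(W_Y,\rho_B),\qquad\sum_Y\tr(\rho_BW_Y)=\tr\Pi\le G_A .
\label{WY}
\end{equation}
The rank of $W_Y$ is at most $\tr\Pi$. Hence $\mathcal F(W_Y,\rho_B)\le G_A\tr(\rho_BW_Y)$, and
\begin{equation}
\Omega_k\le G_A^2 .
\label{boundA}
\end{equation}

For a second bound we use the H\"older and Jensen inequalities,
\begin{equation}
\mathcal F(W,\rho_B)\le\|W^{1/4}\|_2^2\,\|W^{1/4}\rho_B^{1/2}\|_2^2\le\big(\tr\sqrt W\big)\sqrt{\tr(\rho_BW)} .
\label{holder}
\end{equation}
Apply the Lemma with Bob's modes as the probe. Take $\bar n=k/M_B$, and let $\tau'$ have $n/M_A$ photons in each of Alice's modes. Equation~(\ref{budget}) holds for large $N$. Since $\Pi\le G_A\tau'$ and $\Pi_k=G_B\,\tau\Pi_k$,
\begin{equation}
W_Y\le G_AG_B^2\;\Pi_k\,\tau\tilde E_Y\tau\,\Pi_k,\qquad\tr\sqrt{W_Y}\le G_A^{1/2}G_B\,\tr\sqrt{\tau\tilde E_Y\tau}.
\end{equation}
The thermal states are only a device for comparison; nothing is assumed about $\rho_B$. We sum Eq.~(\ref{holder}) over $Y$ by Cauchy--Schwarz, and use Eqs.~(\ref{lemma}) and (\ref{WY}), to obtain
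\begin{equation}
\Omega_k\le2\,G_AG_B\,e^{-M_B\,\delta(k/M_B,L)} .
\label{boundB}
\end{equation}
This also holds at $k=0$, where $\delta=0$ and $W_Y$ has rank at most one.

Now let $r=k/N$, and define the continuous functions
\begin{equation}
h_A(r)=\mu_A\,h\Big(\frac{1-r}{\mu_A}\Big),\qquad h_B(r)=\mu_B\,h\Big(\frac r{\mu_B}\Big),\qquad d(r)=\mu_B\,\delta\Big(\frac r{\mu_B},L\Big).
\end{equation}
Stirling's formula in Eq.~(\ref{dS}) gives
\begin{equation}
\lim_{N\to\infty}\frac{\ln d_S}{N}=C_{\rm enc}=\max_{0\le r\le1}\min\{2h_A,\ h_A+h_B\},
\label{Cenc}
\end{equation}
whereas Eqs.~(\ref{sector}), (\ref{boundA}) and (\ref{boundB}) give, uniformly over codes and receivers,
\begin{equation}
\limsup_{N\to\infty}\frac{\ln\Omega}{N}\le C'=\max_{0\le r\le1}\min\{2h_A,\ h_A+h_B-d\}.
\label{Cdec}
\end{equation}

Clearly $C'\le C_{\rm enc}$. Suppose that they are equal. A maximizer $r$ in Eq.~(\ref{Cdec}) is then also a maximizer in Eq.~(\ref{Cenc}). It is not zero, because near zero $h_B<h_A$ and the slope of $h_A+h_B$ tends to $+\infty$. Thus $d(r)>0$, so $h_A+h_B>C_{\rm enc}$ at $r$. This forces $C_{\rm enc}=2h_A(r)$ and $h_B(r)>h_A(r)$. A small decrease of $r$ keeps $h_B>h_A$ and strictly increases $h_A$, contradicting maximality. Therefore $C'<C_{\rm enc}$, and any positive $c<C_{\rm enc}-C'$ gives our main result.

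\medskip\noindent\textbf{Theorem 2.} \emph{Let $M_A/N\to\mu_A$ and $M_B/N\to\mu_B$ as $N\to\infty$, with $0<\mu_A,\mu_B<\infty$. There is a constant $c=c(\mu_A,\mu_B)>0$ such that, for all large $N$, every code with at most $N$ photons in total and every linear receiver satisfy}
\begin{equation}
\Omega\le e^{-cN}d_S .
\end{equation}
\emph{In particular, the mutual information is at most $\ln d_S-cN$, and $K$ equally likely messages are decoded correctly with probability at most $e^{-cN}d_S/K$.}

\medskip
Joint detection over many uses of a large device does not help. A block of $j$ uses is a single code with parameters $(jN,jM_A,jM_B)$. By Eq.~(\ref{Cdec}) its asymptotic rate per use is at most $NC'$, where $\mu_A=M_A/N$ and $\mu_B=M_B/N$. At fixed ratios, this is less than $\ln d_S$ once $N$ is large.

In entanglement-assisted communication one often charges only for the transmitted photons. The capacity is then $2h(\bar n)$ per mode, and the usual resource is two-mode squeezed vacuum, for which Bob's share is thermal~\cite{HW}. To treat this case, take Alice's modes as the probe and $\tau'=\rho_B$. Regard $\ket{e_Y}$ as a matrix $Z_Y$ in the Fock bases of the two parties, so that $\tilde E_Y=Z_Y\tau'Z_Y^\dagger$. If $\Pi$ is Alice's cutoff at $\bar nM_A$ photons, then monotonicity of the fidelity and Eq.~(\ref{dom}) give
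\begin{equation}
\tr(\rho_xE_Y)\le\|\Pi Z_Y\sqrt{\tau'}\|_1^2\le e^{2M_Ah(\bar n)}\|\tau Z_Y\sqrt{\tau'}\|_1^2=e^{2M_Ah(\bar n)}\Big(\tr\sqrt{\tau\tilde E_Y\tau}\Big)^2 .
\end{equation}
Summing over $Y$ and applying the Lemma, we obtain the following.

\medskip\noindent\textbf{Theorem 3.} \emph{Suppose that a code has at most $\bar nM_A$ photons in Alice's modes, with $\bar n>0$, and that $\rho_B$ is a product of thermal states with mean photon numbers $\bar n_i$. Let $L=\max\{\bar n+\sum_i\bar n_i/M_A,\ \max_i\bar n_i\}$. Then every linear receiver satisfies}
\begin{equation}
\ln\Omega\le2M_A\,[\,h(\bar n)-\delta(\bar n,L)\,]+\ln4 .
\end{equation}

No supply of squeezed pairs with bounded $L$ is therefore enough. At fixed $\bar n$, coming within $\varepsilon$ of the capacity per mode requires $L$ to grow at least in proportion to $\ln(1/\varepsilon)$ as $\varepsilon\to0$.

\section{Developing Optimal Protocols for Weak Signals}
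\label{protocol}

Consider codes with at most $\bar nM_A$ photons in Alice's modes and at most $\kappa\bar nM_A$ in Bob's. Let $C(\bar n,\kappa)$ be the supremum of the rates $(\ln K)/(\bar nM_A)$ that linear receivers can decode with vanishing error as $M_A\to\infty$. Theorem 1 gives
\begin{equation}
C(\bar n,\kappa)\le h(\bar n)/\bar n+h(\kappa).
\label{conv}
\end{equation}
We now match this bound as $\bar n\to0$. The construction uses the binning method of Gel'fand and Pinsker~\cite{GP,Dupuis}, with Bob's share in the role of a channel state that Alice cannot alter.

Choose positive integers $i,j$ with $j/i\le\kappa$. Divide the modes into $t=\lfloor M_A/i\rfloor$ blocks, each with $i$ of Alice's modes and $j$ of Bob's. Bob sends each block through a Fourier interferometer with $i+j$ ports and counts photons. A \emph{letter} is either the vacuum of a block or one of the $i+j$ one-photon states that leave by a definite port. Bob reads letters without error.

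Give each one-photon letter probability $\bar n'<\bar n$, and give the vacuum the remaining probability. The entropy of this distribution is
\begin{equation}
H=(i+j)\,\bar n'\ln(e/\bar n')+O(\bar n'^2).
\end{equation}
The average state $\bar\rho$ of Bob's $j$ modes has $j$ eigenvalues $\bar n'$ and is otherwise vacuum. In a one-photon letter the photon is on Bob's side with probability $j/(i+j)$, so his reduced state has entropy $i\,h(j/i)/(i+j)$. The Holevo quantity of his reduced states is therefore
\begin{equation}
\chi=j\,\bar n'\ln(e/\bar n')-i\,\bar n'\,h(j/i)+O(\bar n'^2).
\end{equation}

For small $\varepsilon>0$, draw a table of independent random words of $t$ letters, with $\lfloor e^{t(H-\chi-2\varepsilon)}\rfloor$ rows and $\lceil e^{t(\chi+\varepsilon)}\rceil$ columns. Let $\tilde\rho_x$ be the uniform mixture of the words in row $x$. Averaged over the table and over $x$, three errors vanish as $t\to\infty$.

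First, Bob reads the word exactly and looks up its row. The table has at most $2e^{t(H-\varepsilon)}$ entries, while a typical word has probability at most $e^{-t(H-\varepsilon/2)}$. The probability that the word also occurs in another row therefore vanishes. Second, the mean photon numbers per block are $i\bar n'$ and $j\bar n'$, so the probability of violating either cutoff vanishes by the law of large numbers. Third, the trace distance between $\tr_A\tilde\rho_x$ and $\bar\rho^{\otimes t}$ vanishes. This is the quantum covering lemma~\cite{AW,Wilde}: for a finite ensemble of finite-dimensional states with mean $\bar\rho$ and Holevo quantity $\chi$, the average of $\lceil e^{t(\chi+\varepsilon)}\rceil$ independently drawn $t$-fold products approaches $\bar\rho^{\otimes t}$ in expected trace distance.

Fix a good table and keep the better half of its rows, so that all three errors are $o(1)$ in every remaining row. Project each $\tilde\rho_x$ onto the cutoffs and normalize it, which changes it by $o(1)$ in trace norm. Let $\rho_B$ be Bob's reduced state for the first remaining row. The other reduced states are within $o(1)$ of it. By Uhlmann's theorem~\cite{Uhlmann}, each projected state is within $o(1)$ of a state $\rho_x$ on the same truncated space whose reduced state is exactly $\rho_B$.

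The states $\rho_x$ form a code with vanishing error. Letting $\varepsilon\to0$ and $\bar n'\to\bar n$ in the rate $(H-\chi-2\varepsilon)/(i\bar n)$, we obtain
\begin{equation}
C(\bar n,\kappa)\ge\ln(e/\bar n)+h(j/i)-O(\bar n),
\end{equation}
where the error term depends on $i$ and $j$. The ratio $j/i$ can be taken arbitrarily close to $\kappa$, and $h(\bar n)/\bar n=\ln(e/\bar n)+O(\bar n)$. With Eq.~(\ref{conv}), this determines the gain from entanglement.

\medskip\noindent\textbf{Theorem 4.} \emph{With an unrestricted encoder and a linear receiver, for each fixed $\kappa>0$,}
\begin{equation}
\lim_{\bar n\to0}\Big[C(\bar n,\kappa)-\frac{h(\bar n)}{\bar n}\Big]=h(\kappa).
\end{equation}
\emph{Fixed interferometers and photon counters suffice to attain this limit.}

\medskip
For $\kappa=1$ the gain is exactly two bits per transmitted photon. By comparison, a linear optical analyzer acting on a single pair of $d$-dimensional photons separates at most $2d$ Bell states, a gain of at most one bit~\cite{Calsamiglia,Pisenti}. An unrestricted receiver gains about $\log_2(e/\bar n)$ bits, which diverges as the signal weakens.

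\section{Discussion}

Earlier limits on linear optical decoding mostly concern one entangled pair at a time. They include the impossibility of perfect Bell measurements~\cite{VY,LCS}, the efficiency bound of one half~\cite{CL}, bounds with ancilla photons~\cite{Olivo}, and the recent threshold on auxiliary Schmidt rank~\cite{Laha}. Lougovski and Uskov~\cite{LU} optimized complete two-photon linear optical links numerically. Their four-mode protocol splits single photons between the parties, as our letters do. The closest precursors of Theorem 1 are the bounds of Calsamiglia~\cite{Calsamiglia} and Stanisic \emph{et al.}~\cite{Stanisic} on the entanglement of linear optical measurement vectors and output states in terms of their photon number. Equations~(\ref{complete}) and (\ref{sep}) turn this counting idea into a statement about a whole adaptive measurement, in which laser photons cost nothing. The weakness of separable measurements in dense coding was studied by Hayashi and Wang~\cite{HayashiWang}.

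Rosati, Mari and Giovannetti~\cite{Rosati} bounded the rates of adaptive interferometric receivers for coherent-state codes. Theorem 2 allows all nonclassical codes, on a channel where photon counting already attains the unassisted capacity. The gap it establishes is thus specific to the use of shared entanglement. The determinant in Sec.~\ref{leak} is modeled on the one used in the analysis of adaptive least squares~\cite{LaiWei}.

Some limits of these results should be kept in mind. The constant in Eq.~(\ref{consts}) is extremely small and has not been optimized. Theorem 2 shows that a gap exists, but our only numerically useful bound on it is Theorem 1, at low density. Some restriction on Bob's nonclassical light is also necessary, since unlimited single photons allow the KLM scheme to approximate arbitrary measurements. Theorem 2 counts this light in $N$ and $M_B$, and Theorem 3 requires a thermal share. We have not decided whether $2h(\bar n)$ can be attained with an arbitrary nonclassical share that has a large but bounded number of photons per transmitted mode.

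The encoder in Theorem 4 is a general quantum channel acting on a local memory. We do not know whether an interferometer acting on Alice's $M_A$ modes alone can reach the gain $h(\kappa)$. If it cannot, then nonlinear encoding, which gives no advantage with an unrestricted receiver, becomes useful once the receiver is linear.

\section{Conclusion}

Linear optics is sufficient to encode at the capacity of Eq.~(\ref{dS}), but not to decode at it. In the thermodynamic limit, with all nonclassical light counted, every linear receiver loses a number of bits proportional to the number of photons. This is so at every photon density and for every division of the modes, even with lasers, feed-forward and joint detection. A linear receiver holding $\kappa$ photons per transmitted photon gains at most $h(\kappa)$ nats per transmitted photon from entanglement, and with an unrestricted encoder this value is exact in the limit of weak signals.

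\end{document}
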